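# A hybrid momentum algorithm with nearly optimal complexity for separable nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient and initial optimality gap at most $\Delta$, and put $K=\sqrt{L\Delta}/\varepsilon\ge1$. Suppose that $f$ is a sum of functions on mutually orthogonal, unknown subspaces, each summand being either univariate or convex. We give a randomized method that combines two-term recurrences with scalar coefficients. Given $L$ and $\Delta$, and for every fixed integer $J\ge1$, it finds a point with $\|\nabla f\|\le\varepsilon$ with probability at least $2/3$, using $O_J(K^{1+1/J}\log^{c_J}(3nK))$ gradients. The univariate summands need neither convexity nor higher smoothness. General smooth functions require order $K^2$ gradients, and on the present class every randomized method using only gradients requires order $K$.

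**Keywords:** Unconstrained optimization, Hybrid momentum, Separable functions, Evaluation complexity.

**AMS Subject Classification 2010:** 90C26, 90C30, 90C60.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{P}$$
where $\nabla f$ is $L$-Lipschitz and the starting point satisfies $f(x_{\rm in})-\inf f\le\Delta$. The aim is to reach $\|\nabla f(x)\|\le\varepsilon$. Costs are expressed through $K=\sqrt{L\Delta}/\varepsilon\ge1$.

Conjugate gradient (CG) methods use directions $d_k=-g_k+\beta_kd_{k-1}$, where $g_k$ is the current gradient. Hybrid versions, such as the CR method of Souli, Ziadi, Bencherif-Madani and Khudhur [15], mix several choices of $\beta_k$. The hope is to keep, on nonconvex problems, the speed that the recurrence has on quadratics. In [15] convergence is proved without a rate, and the evidence for speed is numerical.

Much of that evidence concerns functions that split into independent parts. The Raydan 2, Diagonal and Hager problems in [15, Table 1], taken from [1], are sums of univariate functions. Many of the "extended" problems are sums of identical bivariate terms. If identical parts receive identical starting values, they move together and the experiment has dimension one or two. This leads to our question. *When the parts are different and nonconvex, can scalar coefficients accelerate all of them at once, without knowledge of the splitting?*

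For convex functions $O(K)$ gradients suffice [11], and this is optimal for deterministic first-order methods [6]. For general smooth functions in high dimension, the $O(K^2)$ bound of gradient descent is optimal even with randomization [5]. Lipschitz second or third derivatives allow $\varepsilon^{-7/4}$ or $\varepsilon^{-5/3}$, up to logarithms [4, 13]. No finite order of smoothness takes deterministic first-order methods below $\varepsilon^{-8/5}$ [6]. Worst-case limitations of nonlinear CG are studied in [8, 12].

The closest result is due to Chewi, Bubeck and Salim [7]. For one variable and a gradient oracle, they show that the complexity is $\Theta(K^2)$ for deterministic methods and $\Theta(K)$ for randomized ones. Their randomized method tests the sign of the derivative. For a sum in an unknown basis, the signs of the individual derivatives are unavailable. We know of no bound better than $O(K^2)$ for such sums with only logarithmic dependence on $n$.

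We propose a hybrid momentum (HM) method with the following properties.

- It uses gradients, Gaussian perturbations and scalar coefficients drawn independently of $f$. It needs $L$ and $\Delta$, but not the splitting.
- If $f$ is an orthogonal sum of univariate or convex functions, it succeeds with probability at least $2/3$ within $O_J(K^{1+1/J}\log^{c_J}(3nK))$ gradients, for any fixed $J$ (Theorem 1).
- The limiting exponent $1$ is optimal among randomized methods using only gradients (Proposition 1).

The ingredients of the iteration have earlier sources. Several momentum parameters are combined in [14], and geometric filters are used in [12]. Exponentially distributed times and steps appear in [9, 16]. Random perturbations are added to CG in [17] and to accelerated descent in [10]. Our contribution is the complexity theorem and the comparison behind it: up to logarithmic factors, one run of $BN$ steps gains as much as $B^2$ runs of $N$ steps. We prove this by controlling the 2-variation of the objective along the path.

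Section 2 gives the algorithm and Section 3 its analysis. Section 4 treats sharpness, and Section 5 concludes.

## 2 The proposed algorithm

Replacing $f(x)$ by $f(\sqrt{\Delta/L}\,x)/\Delta$, we assume $L=\Delta=1$. The basic run combines an undamped recurrence with a family of damped ones.

**Algorithm 1.** A run from $x$ with parameters $(\Lambda,N,\sigma)$.

0. Put $\rho=\Lambda^{-10}$, $h=\Lambda^{-40}$, $m=\lceil\log_2N\rceil$ and $\beta_s=1-2^{-s}$ for $0\le s\le m$. Draw a standard Gaussian vector $Z$ and exponential variables $E_1,\dots,E_N$ of mean one, all independent.
1. Set $g_0=\nabla f(x)$, $y_0=x-g_0/\Lambda$, $p_0=\sigma Z-g_0/\sqrt\Lambda$ and $b_0^s=0$.
2. For $k=1,\dots,N$, compute
$$\begin{aligned}
d_k&=p_{k-1}+\rho\sum_{s=0}^m\beta_sb_{k-1}^s,& x_k&=y_{k-1}+hE_kd_k,\\
g_k&=\nabla f(x_k),& y_k&=x_k-\rho hg_k,\\
p_k&=p_{k-1}-hg_k,& b_k^s&=\beta_sb_{k-1}^s-hg_k.
\end{aligned}$$
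3. Return $y_N$.

For integers $J\ge1$ and $B\ge2$, put $\omega=nB$ and
$$\Lambda_1=\lceil\log^2\omega\rceil,\quad \Lambda_{j+1}=\Lambda_j^{54},\quad N_1=1,\quad N_{j+1}=\Lambda_{j+1}^{43}BN_j,\quad \sigma_j=\omega^{2j-4J}.\tag{1}$$

**Algorithm 2.** The HM method.

0. Start at $x_{\rm in}$.
1. For $j=J,J-1,\dots,1$, draw $r_j$ independently and uniformly from $\{0,\dots,B^2-1\}$. Perform $r_j$ successive runs with parameters $(\Lambda_j,N_j,\sigma_j)$.
2. Return the final point.

## 3 The sufficient descent condition and the global complexity of the HM method

All coefficients are scalars, so on an orthogonal sum a run decouples into runs on the summands. In Sections 3.1 and 3.2 we consider one summand $\phi:\mathbb R^q\to\mathbb R$, with $q\le n$, a 1-Lipschitz gradient and $\inf\phi=0$. We write $|\cdot|$ for the Euclidean norm. Every run is assumed to satisfy
$$\phi(x)\le2,\qquad \Lambda\ge\max\{\Lambda_0,\,100\log(nN/\sigma)\},\qquad \theta:=2n\Lambda\sigma^2\le1,\tag{2}$$
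where $\Lambda_0$ is a sufficiently large absolute constant. In particular $m+1\le\Lambda$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

### 3.1 The sufficient descent condition

The 2-variation of a sequence $w_0,\dots,w_k$ is
$$V_k(w)=\max_{0\le i_0<\dots<i_r\le k}\Big(\sum_l|w_{i_l}-w_{i_{l-1}}|^2\Big)^{1/2}.$$
The 2-variation $V$ of a function on an interval is defined in the same way. It is a seminorm, is subadditive under concatenation, and is at most the total variation. Put
$$P_k=|p_0|+V_k(p),\qquad S_k=h\sum_{i=0}^k|g_i|^2,\qquad Q_k=P_k^2+S_k+\sigma^2,$$
$$D_k^s=|b_k^s|^2+(1-\beta_s^2)\sum_{i<k}|b_i^s|^2,\qquad D_k=\sum_{s=0}^mD_k^s.$$

The first lemma is a discrete form of the relation between 2-variation and Besov norms [3].

**Lemma 1.** *We have $|b_k^s|\le P_k$, $V_k(D)\lesssim\Lambda P_k^2$ and $V_k(p)^2\lesssim\Lambda D_k$. In particular $|d_k|\le2P_{k-1}$.*

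*Proof.* Fix $s$, put $\gamma=2^{-s}$, and set $p_i=p_0$ for $i<0$. Summation by parts gives
$$b_i^s=\sum_{l\ge1}\gamma\beta_s^{l-1}(p_i-p_{i-l}).$$
The weights form a probability distribution with mean $1/\gamma$. Hence $|b_k^s|\le V_k(p)$ and $V_k(b^s)\le2V_k(p)$. Splitting the indices modulo $l$ gives $\sum_{i\le k}|p_i-p_{i-l}|^2\le lV_k(p)^2$. By Jensen's inequality, $\gamma\sum_{i\le k}|b_i^s|^2\le V_k(p)^2$. Since $\gamma\le1-\beta_s^2\le2\gamma$, we get $V_k(D^s)\le6V_k(p)^2$. This proves the first two bounds.

For the third, note that $\sum_{i\le k}|b_i^s|^2\le2^sD_k^s$. The vector inequalities
$$\tfrac12|u-v|^2\le\big||u|u-|v|v\big|\le(|u|+|v|)|u-v|$$
imply, for every sequence $w$,
$$V_k(w)^2\le4\Big(\sum_{i=0}^k|w_i|^2\Big)^{1/2}\Big(\sum_{i=1}^k|w_i-w_{i-1}|^2\Big)^{1/2}.$$
The increments of $b^{s+1}-b^s$ are $2^{-s}b_{i-1}^s-2^{-s-1}b_{i-1}^{s+1}$. Thus $V_k(b^{s+1}-b^s)^2\lesssim D_k^s+D_k^{s+1}$. Likewise $V_k(b^0)^2\lesssim D_k^0$. The increments of $p-b^m$ are $2^{-m}b_{i-1}^m$, so its total variation is at most $(2^{-m}ND_k^m)^{1/2}\le(D_k^m)^{1/2}$. Finally, write
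$$p=b^0+\sum_{s<m}(b^{s+1}-b^s)+(p-b^m)$$
and use the triangle and Cauchy–Schwarz inequalities. □

Let $a_k(t)=\nabla\phi(y_{k-1}+htd_k)$, so that $g_k=a_k(E_k)$. For each of the two choices $\psi_k=a_k^Td_k$ and $\psi_k=|a_k|^2$, put
$$X_k=\psi_k(E_k)-\int_0^{E_k}\psi_k,\qquad Y_k=\psi_k(E_k)^2+\int_0^{E_k}\psi_k^2.$$
We call a run *regular* if, for every set $I\subseteq\{1,\dots,N\}$ of consecutive indices and both choices of $\psi$,
$$|Z|^2\le n\Lambda,\qquad \max_kE_k\le\Lambda,\qquad \sum_{k\in I}E_k\ge|I|/2-\Lambda,\tag{3}$$
$$\Big|\sum_{k\in I}X_k\Big|\le\Lambda\Big(\sum_{k\in I}Y_k\Big)^{1/2}+\sigma^2/N.\tag{4}$$

**Lemma 2.** *A run is regular with probability at least $1-e^{-\Lambda/3}$.*

*Proof.* By Gaussian and exponential tail bounds, (3) fails with probability at most $2ne^{-\Lambda/2}+2N^2e^{-\Lambda}$. For its last part we use $\mathbb Ee^{-E_k}=1/2\le e^{-1/2}$.

For (4) we use an exponential supermartingale as in [2]. Fix $\lambda\in\mathbb R$ and put $w=\exp(\lambda\psi_k-\lambda^2\psi_k^2/2)$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives, conditionally on the past,
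$$\mathbb E\,e^{\lambda X_k-\lambda^2Y_k/2}\le\int_0^\infty w(t)\exp\Big(-\int_0^tw\Big)dt\le1.$$
Write $X,Y$ for the sums over $I$. Outside an event of probability $O(N^3\Lambda e^{-\Lambda})$, we therefore have
$$|X|\le\lambda Y/2+\Lambda/\lambda$$
for all $I$, both choices of $\psi$, and all $\lambda=2^l$ with integer $|l|\le N\Lambda+2$.

We have $|g_0|^2\le2\phi(x)\le4$. Under (3), the quantity $\max\{1,|p_k|,\max_s|b_k^s|,|\nabla\phi(y_k)|\}$ is initially at most $4$ and at most doubles at each step. Hence $Y\le4^{N\Lambda}$. Choose $\lambda$ with $2\le\lambda\max\{\sqrt Y,2^{-N\Lambda}\}\le4$. Then $|X|\le\Lambda\sqrt Y+\Lambda2^{-N\Lambda}$. Now (2) gives both (4) and the stated probability. □

Put
$$A_k=h\sum_{i=1}^k\int_0^{E_i}|a_i|^2,$$
and let $\bar a_k$ be the maximum of $|g_0|$ and of $|a_i(t)|$ over $1\le i\le k$ and $0\le t\le E_i$.

**Lemma 3.** *On a regular run,*
$$Q_{k+1}\lesssim Q_k,\qquad \bar a_k^2\lesssim Q_k/h,\qquad A_k\lesssim\Lambda^2Q_k,\qquad S_k\lesssim A_k+h\Lambda^2\bar a_k^2+\sigma^2.\tag{5}$$
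*Moreover,*
$$\phi(y_0)-\phi(y_k)+\tfrac12|p_0|^2=\tfrac12|p_k|^2+F_k,\qquad F_0=0,\qquad V_k(F)\lesssim\Lambda^{-9}Q_k,\tag{6}$$
*and*
$$\phi(x)-\phi(y_k)+\theta\gtrsim\Lambda^{-11}Q_k.\tag{7}$$

*Proof.* For $0\le t\le E_{k+1}$, Lipschitz continuity gives
$$|a_{k+1}(t)|\le2|g_k|+2h\Lambda P_k\lesssim\sqrt{Q_k/h}.\tag{8}$$
This proves the first two bounds in (5). By (4) with $\psi_i=|a_i|^2$,
$$\big|S_k-h|g_0|^2-A_k\big|\le\Lambda\bar a_k\sqrt{h(S_k+A_k)}+h\sigma^2.$$
Thus $\max(S_k,A_k)\lesssim\min(S_k,A_k)+h\Lambda^2\bar a_k^2+\sigma^2$, which proves the other two.

Squaring the recurrences for $p_k$ and $b_k^s$ gives
$$-hg_k^Td_k=\tfrac12(|p_k|^2-|p_{k-1}|^2)+\tfrac\rho2(D_k-D_{k-1})-\tfrac12(1+\rho(m+1))h^2|g_k|^2.$$
Hence the identity in (6) holds with $F_k=\frac\rho2D_k+R_k+M_k$, where
$$M_k=\sum_{i=1}^k\big[\phi(y_{i-1})-\phi(x_i)+hg_i^Td_i\big],$$
$$R_k=\sum_{i=1}^k\big[\phi(x_i)-\phi(y_i)-\tfrac12(1+\rho(m+1))h^2|g_i|^2\big].$$
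The $i$th term of $R_k$ lies between $\frac12\rho h|g_i|^2$ and $2\rho h|g_i|^2$. The $i$th term of $M_k$ is $hX_i$ for $\psi_i=a_i^Td_i$. Applying (4) to each interval of a partition, we obtain
$$V_k(M)\le2\Lambda P_k\sqrt{h(S_k+A_k)}+h\sigma^2\lesssim\Lambda^{-18}Q_k.$$
Together with Lemma 1, this proves (6).

Finally, $\phi(x)-\phi(y_0)\ge7|g_0|^2/(8\Lambda)$ and $\frac12|p_0|^2\le3|g_0|^2/(4\Lambda)+3\theta/4$. Therefore
$$\phi(x)-\phi(y_k)+\theta\ge\frac{|g_0|^2}{8\Lambda}+\frac\theta4+\frac\rho2D_k+R_k-|M_k|.$$
The first two terms on the right sum to $\gtrsim|p_0|^2+h|g_0|^2+\sigma^2$. By Lemma 1, the first four sum to $\gtrsim(\rho/\Lambda)Q_k$. This dominates $|M_k|$ and proves (7). □

The *path* of a run is the polygon $x,y_0,x_1,y_1,\dots,x_N,y_N$. Its first segment is the *opening*. Step $k$ consists of the *flight* from $y_{k-1}$ to $x_k$ and the *correction* from $x_k$ to $y_k$. For a polygonal path $\Gamma$ and $T\ge1$, define
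$$W_T(\Gamma)=V(\phi\circ\Gamma)+\Big(\int_\Gamma|\nabla\phi|^2\Big)^{2/3}+\max_\Gamma|\nabla\phi|^2+\frac{\operatorname{length}(\Gamma)^2}{T^2},$$
where the integral is with respect to arc length.

The next lemma is our descent condition. It shows in particular that, up to $\theta$, a run keeps a definite fraction of any decrease it has encountered.

**Lemma 4.** *On a regular run, let $\Gamma$ be an initial part of the path that contains the opening and ends at $y$. Then*
$$W_N(\Gamma)\le\Lambda^{52}\big(\phi(x)-\phi(y)+\theta\big).\tag{9}$$

*Proof.* Let $\Gamma_k$ be the path up to $y_k$. We first show that
$$W_N(\Gamma_k)\lesssim Q_k/h.\tag{10}$$
The gradient on $\Gamma_k$ is $O(\sqrt{Q_k/h})$ by (5). The opening has length at most $\sqrt{Q_k/h}$, and each step has length $O(\sqrt{Q_k})$. The flights contribute at most $2P_kA_k$ to $\int|\nabla\phi|^2$. The other segments contribute $O(\sum_{i\le k}|g_i|^3)=O((S_k/h)^{3/2})$. This bounds the last three terms of $W_N$.

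The total variation of $\phi$ on the opening is $O(Q_k/h)$. By (6), the sequence $\phi(y_0),\dots,\phi(y_k)$ has 2-variation $O(Q_k)$. The total variation $v_i$ of $\phi$ on step $i$ satisfies
$$v_i\le2hP_k\Big(\Lambda\int_0^{E_i}|a_i|^2\Big)^{1/2}+2\rho h|g_i|^2,$$
so $\sum_{i\le k}v_i^2\lesssim Q_k^2$. After the opening, subtract from $\phi\circ\Gamma_k$ its value at the latest node $y_i$. The remainder vanishes at every node, so its 2-variation is $O((\sum v_i^2)^{1/2})$. This proves (10).

Now let $y$ belong to step $k+1$. By (8), $\phi$ changes by $O(\Lambda\sqrt h\,Q_k)=O(\Lambda^{-19}Q_k)$ on the flight. On the correction it is at most $\phi(x_{k+1})$. Thus (7) and (5) give
$$\phi(x)-\phi(y)+\theta\gtrsim\Lambda^{-11}Q_{k+1}.$$
Combining this with (10) proves (9). □

### 3.2 The comparison of long and short runs

From now on, either $q=1$, or $q\ge2$ and $\phi$ is convex.

For $q=1$, we call $z$ *$(C,T,\theta')$-accessible* from $x$ if
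$$W_T([x,y])\le C\big(\phi(x)-\phi(y)+\theta'\big)\tag{11}$$
for every $y$ between $x$ and $z$ with $|y-x|\ge|\phi'(x)|/2$. For $q\ge2$, accessibility means only
$$|z-x|^2\le CT^2\big(\phi(x)-\phi(z)+\theta'\big).$$

**Lemma 5.** *The endpoint of at most $B^2$ successive regular runs with parameters $(\Lambda,N,\sigma)$ is $(\Lambda^{53},BN,B^2\theta)$-accessible from their starting point.*

*Proof.* Let $\Gamma$ be the concatenation of $l\le B^2$ paths $\Gamma^1,\dots,\Gamma^l$. Subadditivity, and Cauchy–Schwarz for the lengths, give
$$W_{BN}(\Gamma)\le\sum_iW_N(\Gamma^i).$$
For $q\ge2$ it suffices to sum (9) over the runs.

For $q=1$, take $y$ as in (11) and stop the path when it reaches $y$. Considering first visits to the points of $[x,y]$ shows that $W_{BN}([x,y])\le W_{BN}(\Gamma)$. If the last piece contains its whole opening, we again sum (9).

Otherwise the last piece is a proper part of an opening from some point $x'$. Since $|y-x|\ge|\phi'(x)|/2$, we have $l\ge2$. Then
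$$W_N(\Gamma^l)\lesssim\phi'(x')^2\le W_N(\Gamma^{l-1})\qquad\text{and}\qquad\phi(y)\le\phi(x').$$
Summing (9) over the first $l-1$ pieces finishes the proof. □

The next lemma is the central step. It shows that a longer, more weakly damped run crosses any accessible interval, including its local minima and maxima. We require
$$T\ge1,\qquad 4C\le\Lambda,\qquad \Lambda\theta'\le\sigma^2,\qquad N\ge\Lambda^{43}T.\tag{12}$$

**Lemma 6.** *Let $q=1$, assume (12), and let $z>x+|\phi'(x)|/2$ be $(C,T,\theta')$-accessible from $x$. The path of every regular run from $x$ with $1\le Z\le2$ visits $z$.*

*Proof.* **Step 1: the geometry of the interval.** Put $x'=x+|g_0|/2$. If $g_0>0$, then $\phi(x')-\phi(x)\ge3g_0^2/8$, so (11) forces $g_0^2\le3\theta'\le3\sigma^2/\Lambda$. For either sign of $g_0$, it follows that
$$p_0\ge\sigma/2,\qquad g_0^2\le\Lambda p_0^2.$$
Define $\ell=y_0-p_0/\Lambda$ and $G(y)=\phi(y_0)-\phi(y)+p_0^2/2$. We claim that
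$$G(y)\ge p_0^2/4,\qquad W_T([\ell,y])\lesssim\Lambda G(y)\qquad(\ell\le y\le z).\tag{13}$$

The length of $[\ell,x']$ and the derivative on it are $O(\sqrt\Lambda\,p_0)$. Hence $W_T([\ell,x'])\lesssim\Lambda p_0^2$, and $G=p_0^2/2+O(p_0^2/\sqrt\Lambda)$ on $[\ell,y_0]$. On $[y_0,x']$, the function $\phi$ is nonincreasing if $g_0\le0$, and varies by $O(p_0^2/\Lambda)$ if $g_0>0$. This proves (13) for $y\le x'$.

For $y\ge x'$, put $H=\phi(x)-\phi(y)+\theta'$. By (11), $H\ge g_0^2/C\ge4g_0^2/\Lambda$. Also $\phi(x)-\phi(y_0)\le2g_0^2/\Lambda$ and $\theta'\le p_0^2/4$. Thus $G(y)\ge H/2+p_0^2/4$, and (13) follows from (11).

In particular,
$$|\phi'(y)|\lesssim\sqrt{\Lambda G(y)},\qquad G(u)\lesssim\Lambda G(y)\qquad(\ell\le u\le y\le z).\tag{14}$$
Introduce the travel time $\Theta(y)=\int_\ell^yG^{-1/2}$. By (14), $\log G$ is $O(\sqrt\Lambda)$-Lipschitz as a function of $\Theta$. By (13),
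$$\sqrt{G(y)}\gtrsim p_0+\frac{y-\ell}{\sqrt\Lambda\,T}.$$
Since $G(z)\le2+p_0^2/2$, integration and (2) give
$$\Theta(y_0)\ge1/\Lambda,\qquad \Theta(z)\lesssim\sqrt\Lambda\,T\log(2+1/\sigma)\lesssim\Lambda^{3/2}T.\tag{15}$$

**Step 2: the motion is almost monotone.** Suppose that the path never visits $z$, and write $G_k=G(y_k)$. We prove by induction that the path from $y_0$ to $y_k$ lies in $(\ell,z)$ and that
$$\sqrt{G_k}\le p_k\le2\sqrt{G_k},\qquad Q_k\le\Lambda^5G_k.\tag{16}$$
This holds for $k=0$. Assume it for all indices below $k$.

For $1\le i\le k$, Lemma 1 gives $|d_i-p_{i-1}|\le\rho\Lambda P_{i-1}$. Hence $d_i$ is positive and $d_i\asymp\sqrt{G_{i-1}}$. Until the path meets $\ell$, (14) shows that $G$ changes by a factor $1+O(h\Lambda^{3/2})$ within a step. Flight $i$ therefore increases $\Theta$ by an amount $\asymp hE_i$, and the correction changes it by $O(\rho h\sqrt\Lambda)$.

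Let $u$ belong to step $i$, and let $v$ be a later point belonging to step $l\le k$. By (3),
$$\Theta(v)-\Theta(u)\ge ch(l-i)-O(h\Lambda)\tag{17}$$
with an absolute $c>0$. This has three consequences.

- By (15), the path does not meet $\ell$ up to the end of step $k$.
- Each point is visited in only $O(\Lambda)$ steps.
- For $i\le k$, the rightmost point $w_i$ of the path from $y_0$ to $y_i$ satisfies $G(w_i)\asymp G_i$.

**Step 3: closing the induction.** We have $p_k=p_{k-1}-hg_k>0$, and $Q_k\lesssim\Lambda^5G_k$ by (5). Thus (6) gives
$$G_i=p_i^2/2+F_i,\qquad V_i(F)\lesssim\Lambda^{-4}G_i\qquad(i\le k).\tag{18}$$
This proves the first part of (16).

For any partition $i_0<\dots<i_r\le i$, the intervals with endpoints $y_{i_{l-1}},y_{i_l}$ cover each point $O(\Lambda)$ times. They can therefore be divided into $O(\Lambda)$ families of disjoint intervals. By (13) applied at $w_i$, the sequence $G_0,\dots,G_i$ has 2-variation $O(\Lambda^{3/2}G_i)$. With (18), we obtain
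$$V_i(p^2)\lesssim\Lambda^{3/2}p_i^2\qquad(i\le k).\tag{19}$$

Now take a partition within $\{0,\dots,k\}$ and use
$$|p_{i_l}-p_{i_{l-1}}|\le|p_{i_l}^2-p_{i_{l-1}}^2|/p_{i_l}.$$
For a power of two $\mu$, group the terms with $\mu/2<p_{i_l}^2\le\mu$. By (19) at the last index of the group, their squares sum to $O(\Lambda^3\mu)$. Summing over $\mu$ and using (14) gives
$$V_k(p)^2\lesssim\Lambda^3\max_{i\le k}p_i^2\lesssim\Lambda^4G_k.$$

It remains to bound $S_k$. By (13), the integral of $\phi'^2$ over $\{y\in[\ell,w_k]:\mu/2<G(y)\le\mu\}$ is $O((\Lambda\mu)^{3/2})$. To see this, apply (13) at the supremum of that set. Since each point lies on $O(\Lambda)$ flights,
$$A_k=\sum_{i=1}^k\frac1{d_i}\int_{y_{i-1}}^{x_i}\phi'^2
\lesssim\Lambda\int_\ell^{w_k}\frac{\phi'^2}{\sqrt G}
\lesssim\Lambda^{5/2}\max_{[\ell,w_k]}G\lesssim\Lambda^{7/2}G_k.$$
Also $\bar a_k^2\lesssim\Lambda G_k$ and $p_0^2+\sigma^2\lesssim G_k$ by (13). Now (5) yields $Q_k\lesssim\Lambda^4G_k$, with a constant independent of $k$. For $\Lambda\ge\Lambda_0$ this completes the induction.

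Finally, (17) with $k=N$ and (12) give $\Theta(y_N)\gtrsim\Lambda^3T$. This contradicts (15). □

Define the *censored output* $x^+$ of a run to be $y_N$ if the run is regular, and $x$ otherwise. Censoring is used only in the analysis. By (9), the variable $\phi(x)-\phi(x^+)+\theta$ is nonnegative. Denote its expectation by $\delta(x)$.

**Lemma 7.** *We have $|\nabla\phi(x)|^2\le8\Lambda^{52}\delta(x)$. If (12) holds and $z$ is $(C,T,\theta')$-accessible from $x$, then also*
$$\phi(x)-\phi(z)\le8\Lambda^{52}\delta(x).$$

*Proof.* The first assertion follows from Lemmas 2 and 4. For the second, put $\mathcal D=\phi(x)-\phi(z)$ and assume $\mathcal D>0$.

Let $q=1$. If $|z-x|\le|g_0|/2$, then $\mathcal D\le g_0^2$ and the first assertion applies. Otherwise, after a reflection if necessary, Lemma 6 applies. Since $\mathbb P(1\le Z\le2)>0.135$, with probability at least $1/8$ the run is regular and visits $z$. On this event, (9) for the whole path gives $\mathcal D\le\Lambda^{52}(\phi(x)-\phi(x^+)+\theta)$. Taking expectations proves the claim.

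Let $q\ge2$ and consider a regular run, with $Q=Q_N$. By (10), $\phi(x_k)\ge\phi(x)-O(Q/h)$. Since $N\ge1/h$, the length estimates in the proof of Lemma 4 show that the path has length $O(N\sqrt Q)$. Convexity and summation by parts give
$$hN\big(\mathcal D-O(Q/h)\big)\le\sum_{k=1}^N(p_{k-1}-p_k)^T(x_k-z)\lesssim\sqrt Q\,\big(|x-z|+N\sqrt Q\big).$$
Here $|x-z|^2\le\Lambda T^2(\mathcal D+Q)$ and $hN\ge\Lambda^3T$. Hence $\mathcal D\lesssim Q/h$, and (7) and Lemma 2 finish the proof. □

### 3.3 The global complexity

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_{\rm in})-\inf f\le\Delta$.*

**Assumption 2.** *There is an orthogonal decomposition $\mathbb R^n=U_1\oplus\dots\oplus U_r$, with projections $\Pi_i$, such that $f(x)=\sum_i\phi_i(\Pi_ix)$. For each $i$, either $\dim U_i=1$ or $\phi_i$ is convex.*

Assumption 2 holds for every $C^2$ function whose Hessians commute with one another, since they are then diagonal in a common orthonormal basis.

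**Theorem 1.** *For every integer $J\ge1$ there are constants $C_J,c_J$ with the following property. Let Assumptions 1 and 2 hold, and let $K=\sqrt{L\Delta}/\varepsilon\ge1$. For a choice of $B$ depending only on $J,n,K$, the HM method uses at most*
$$C_J\,K^{1+1/J}\log^{c_J}(3nK)$$
*gradient evaluations. With probability at least $2/3$, its output satisfies $\|\nabla f(x)\|\le\varepsilon$.*

*Proof.* Normalize so that $L=\Delta=1$ and $\inf\phi_i=0$. Then $\sum_i\phi_i(\Pi_ix_{\rm in})\le1$. Put $\theta_j=2n\Lambda_j\sigma_j^2$. For $B$ larger than a constant depending on $J$, the parameters (1) satisfy their requirements in (2), and
$$\Lambda_{j+1}B^2\theta_j\le\sigma_{j+1}^2,\qquad n\sum_j\theta_j\le B^{-2J},\qquad nJB^2e^{-\Lambda_1/3}\le\tfrac16.\tag{20}$$
In particular, level $j+1$ satisfies (12) with $(C,T,\theta')=(\Lambda_j^{53},BN_j,B^2\theta_j)$.

Fix a summand $\phi$ and censor all its runs. Its value stays at most $1+B^2\sum_j\theta_j\le2$, as required in (2). Let $\xi_j$ be its starting point at level $j$, and $\xi_0$ its output. Imagine performing all $B^2$ runs of level $j$, with successive points $\xi_{j,0}=\xi_j,\dots,\xi_{j,B^2}$. Then $\xi_{j-1}=\xi_{j,r_j}$.

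Let $\delta_j$ be the function $\delta$ for level $j$, and put $e_j=\mathbb E\,\delta_j(\xi_{j-1})$. Since $r_j$ is uniform and independent of the runs, telescoping gives
$$e_j=B^{-2}\,\mathbb E\big[\phi(\xi_j)-\phi(\xi_{j,B^2})\big]+\theta_j.$$
Thus $e_J\le B^{-2}\phi(\xi_J)+\theta_J$. For $j<J$, discarding the irregular runs and applying Lemma 5 shows that $\xi_{j,B^2}$ is accessible from $\xi_j$. Lemma 7 at level $j+1$ then gives
$$e_j\le8\Lambda_{j+1}^{52}B^{-2}e_{j+1}+\theta_j.$$
Lemma 7 also gives $\mathbb E|\nabla\phi(\xi_0)|^2\le8\Lambda_1^{52}e_1$. With $\Omega=\prod_j8\Lambda_j^{52}$, we conclude that
$$\mathbb E|\nabla\phi(\xi_0)|^2\le\Omega\Big(B^{-2J}\phi(\xi_J)+\sum_j\theta_j\Big).$$

Sum over the summands. By (20), the censored output has expected squared gradient norm at most $2\Omega B^{-2J}$. By Lemma 2 and (20), it equals the actual output with probability at least $5/6$. Markov's inequality therefore gives
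$$\|\nabla f(x)\|^2\le12\,\Omega B^{-2J}$$
with probability at least $2/3$.

By (1), there is $c\ge1$ depending only on $J$ such that $\Omega=O_J(\log^c(nB))$ and the number of gradients is at most
$$B^2\sum_j(N_j+1)=O_J\big(B^{J+1}\log^c(nB)\big).$$
Choose $B=\lceil C'K^{1/J}\log^c(3nK)\rceil$, with $C'$ sufficiently large in terms of $J$. Then $12\,\Omega B^{-2J}\le K^{-2}$, and the cost has the stated form. □

## 4 Sharpness of the exponent

The following lower bound is due to Chewi, Bubeck and Salim [7]. We include a short proof for completeness.

**Proposition 1.** *Let $n\ge1$ and $K>2$. Suppose that a randomized method, using only gradients, returns an $\varepsilon$-stationary point with probability at least $2/3$ on every function satisfying Assumptions 1 and 2. Then its worst-case number of evaluations is at least $K/3-2$.*

*Proof.* Take $L=\Delta=1$ and $\nu=\lceil K/2\rceil-1$. For $1\le i\le\nu$, let $f$ depend only on the first coordinate $t$, with derivative
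$$-\frac1{2\nu}+\max\{0,\,1-\operatorname{dist}(t,2i+2\nu\mathbb Z)\}.$$
This function is periodic, has oscillation at most one, and has a 1-Lipschitz derivative. The sets on which the second term is positive are disjoint for different $i$. Outside its set, the derivative equals $-1/(2\nu)<-\varepsilon$.

Fix the method's randomness and answer every query with this constant value. Its $k$ queries and its output meet at most $k+1$ of the sets, and it fails for every other $i$. Averaging over $i$ and the randomness gives $k+1\ge2\nu/3$. □

Thus the optimal exponent of $K$ for randomized gradient methods on this class is $1$, whenever $n$ is polynomially bounded in $K$. Randomization is necessary, because deterministic methods using only gradients need order $K^2$ evaluations already for $n=1$ [7].

## 5 Conclusion

On orthogonal sums of univariate or convex functions with Lipschitz gradient, a randomized hybrid of scalar recurrences attains the optimal convex complexity up to a factor $K^{1/J}$ and logarithms. It does so without identifying the summands. Up to the same factors, $n$ hidden univariate nonconvex problems cost no more gradients than one.

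The result is theoretical. The power of the logarithm grows exponentially with $J$, the parameters were chosen for the proof, and we report no numerical experiments. The theorem gives no rate for the CR method of [15] and does not cover general nonconvex blocks of dimension two or more. Whether the factor $K^{1/J}$ can be removed, and whether the exponent $1$ persists for bivariate blocks, are left open.
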